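# The Bayes risk of the many-armed bandit with an indifference zone, to within o(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit problem with $k$ arms from a one-parameter exponential family, such as the normal, Bernoulli or Poisson. The natural parameters have a smooth, light-tailed prior with unbounded support, and may be dependent. The loss either vanishes in an indifference zone or vanishes at ties like a power greater than one of the gap. For horizon $N$, we find the minimal Bayes risk with error $o(1)$. The expansion has terms in $\log N$ and $\log\log N$, and a constant given by Spitzer series. A four-stage procedure attains it. Its boundary uses the information number that solves the bandit problem with two states of nature, and substituting a different regular measure of information adds an explicit constant to the risk. The same results hold under geometric discounting.

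*Key words and phrases.* Sequential design, dependent arms, ladder variables, renewal theory.

## 1. Introduction and main results

There are $k\ge2$ arms and $N$ trials. The arm for each trial is chosen in the light of earlier results. Given $\theta=(\theta_1,\dots,\theta_k)$, arm $j$ produces independent observations with density $\exp\{\theta_jx-\psi(\theta_j)\}$ with respect to a fixed measure, and each use of it costs $\ell_j(\theta)\ge0$. Let $f$ be the prior density of $\theta$, and put $w_j=f\ell_j$. A procedure that uses arm $j$ a total of $N_j$ times has risk
$$\sum_j\int w_j(\theta)\,E_\theta N_j\,d\theta .$$
Let $R_N$ be the infimum of this risk.

Write $\mu=\psi'$, $v=\psi''$, $\theta^*=\max_j\theta_j$ and $\Delta_j=\theta^*-\theta_j$, and let $|\cdot|$ be the maximum norm. Call a function of $x$ *tame* if it is bounded by $Ce^{C|x|}$ for some $C$. We assume the following throughout.

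**(A)** $\psi$ is finite on $\mathbb R$, $v>0$, and $\psi'''/v$ is bounded.

**(B)** $w_j=\chi\cdot(\Delta_j-\delta)_+^\gamma\,u_j$, where either $\delta>0$ and $\gamma\ge0$, or $\delta=0$ and $\gamma>1$. Here $x_+^0=1\{x>0\}$. The factor $\chi$ is either identically one, or the indicator that one coordinate of $\theta$ exceeds all the others by more than $\delta$. Also $w_j\ge w_l$ whenever $\theta_j\le\theta_l$.

**(C)** For some $\alpha>1$, $0<u_j(\theta)\le C\exp(-|\theta|^\alpha)$ on $\mathbb R^k$, and $\log u_j$ is locally Lipschitz with tame gradient.

Normal arms with known variance, Bernoulli arms and Poisson arms satisfy (A). With any nonsingular multivariate normal prior, (B) and (C) hold for:

- the ordinary regret $\mu(\theta^*)-\mu(\theta_j)$, or unit loss, charged when $\Delta_j>\delta>0$;
- the ordinary regret, with the prior conditioned on the best arm leading by more than $\delta>0$;
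- any power $\gamma>1$ of the ordinary regret, with no indifference zone.

For $s<t$, let $p_n(s)$ be the likelihood of $n$ observations from one arm, and let $S_n=\log\{p_n(s)/p_n(t)\}$. Put $a=\gamma+\frac12$ and define the following functions of $(s,t)$:
$$I=E_sS_1,\qquad W=\exp\Big(-\sum_{n\ge1}\frac{P_s(S_n\le0)+P_t(S_n>0)}n\Big),$$
$$\rho=\frac{E_sS_1^2}{2I}-\sum_{n\ge1}\frac{E_sS_n^-}{n},\qquad B=\frac{\Gamma(\gamma+1)\sqrt{v(s)/2\pi}}{\{\mu(t)-\mu(s)\}^{\gamma+1}} .$$
Thus $I(s,t)$ is the Kullback–Leibler number, and we use this notation for either order of the arguments. Let $h_{ij}(\theta)$ be the value of $u_i$ at the point obtained from $\theta$ by changing $\theta_j$ to $\theta_i+\delta$.

**THEOREM 1.** *Under (A)–(C), as $N\to\infty$,*
$$R_N=\sum_j\int_{w_j>0}\frac{w_j}{I}\Big\{\log N-a\log\log N+\frac12+\rho+\log\frac{h_{ij}BWI^a}{w_j}\Big\}\,d\theta+o(1).\tag{1}$$
*Here $i$ is the best arm at $\theta$, and $I,W,\rho,B$ are evaluated at $(\theta_j,\theta^*+\delta)$.*

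We next describe a procedure that attains (1). Let $d=\min(1,t-s)$. Call a positive, locally Lipschitz function $U(s,t)$ *regular* if $U/I$, $I/U$ and $d\,|\nabla\log U|$ are tame. Both $I$ and $W$ are regular.

Put $L=\log N$ and $r=(\log L)^q$, for a fixed $q\in(1/\alpha,1)$. Put $K=0$ if $\delta>0$ and $K=2+2/(\gamma-1)$ if $\delta=0$, and let $M=\lceil L^{2K+4}\rceil$. Define
$$b_{ij}(\theta)=L+\log\frac{h_{ij}(\theta)\,B(\theta_j,\theta_i+\delta)\,U(\theta_j,\theta_i+\delta)}{w_j(\theta)+M^{-2}} .$$
All estimates below are maximum likelihood estimates. The procedure $\mathcal P_N(U)$ has four stages.

1. Sample the active arms in rounds, starting with all arms active. After each round $n\ge\sqrt L$, retire every arm whose estimate trails the largest active estimate by more than $L^{1/4}/\sqrt n$. Then stop if one arm is left or if $L^{1/4}/\sqrt n\le\delta/2$. Let $\tilde\theta$ consist of the last estimate for each arm.
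2. Take $M^5$ new observations on each surviving arm. Let $i$ be the arm with the largest estimate from these observations, and let $\hat t$ be that estimate plus $\delta$.
3. For each retired arm $j$, extend its stage 1 sample until its size $n$ and estimate $z_n$ satisfy
$$-2r\le z_n<\hat t,\qquad nI(z_n,\hat t)+a\log n\ge b_{ij}(\tilde\theta).$$
4. Use arm $i$ for all remaining trials.

This plan is abandoned in any of the following cases:

- an estimate required in stage 1 or 2 does not exist or lies outside $[-2r,2r]$;
- stage 1 needs more than $L^{2K+1}$ rounds;
- $\tilde\theta_j>\tilde\theta_i+\delta-1/M$ for some retired $j$;
- a stage 3 sample reaches size $M$.

A *reserve rule* then starts afresh. It samples each arm once, and afterwards chooses the arm whose interval $\{s:\log(\sup_xp_n(x)/p_n(s))\le3L\}$ has the largest upper endpoint.

**THEOREM 2.** *Under (A)–(C), for every regular $U$, the risk of $\mathcal P_N(U)$ minus $R_N$ converges to*
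$$\sum_j\int_{w_j>0}\frac{w_j}I\Big\{\frac WU-1-\log\frac WU\Big\}\,d\theta .\tag{2}$$
*In particular, $\mathcal P_N(W)$ is optimal to within $o(1)$. The limit is positive unless $U=W$ almost everywhere on the regions of integration.*

Lorden (1977) introduced the numbers $W$ for sequential tests with finitely many parameter values. Keener (1985) showed that they give the exact solution of the two-armed bandit with two states of nature. He suggested that this might help in the asymptotic study of more general bandit problems having an indifference zone. Theorems 1 and 2 carry out that suggestion for a continuum of states and any number of dependent arms. Although $I$ determines the leading term of the risk, (2) shows that the decision to stop exploring an arm is governed by $W$.

The index theorem of Gittins (1979) requires independent arms and discounting. For a finite horizon, Lai and Robbins (1985) found the leading term of the regret at a fixed $\theta$, and Lai (1987) found the leading term of the Bayes risk. Merlis and Mannor (2021) gave first-order results for losses with an indifference zone. Honda and Takemura (2015) and Garivier, Ménard and Stoltz (2019) obtained upper and lower bounds, respectively, with second terms of order $\log\log N$. I know of no published result that identifies the constant term for a continuous prior on several unknown arms, or gives an explicit procedure attaining it.

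Several ingredients are borrowed. The order of the stages follows the double explore-then-commit design of Jin, Xu, Xiao and Gu (2021), who proved first-order optimality. Pollak (1978) obtained $o(1)$ optimality for one-sided tests based on a single sequence, and Keener describes related work of Lorden on composite hypotheses. The mixture identity (3) and the freezing of a slowly changing term are standard in nonlinear renewal theory; see Woodroofe (1982). The step that joins these to the bandit problem is (10), which splits the risk of an arbitrary procedure into $k$ stopping problems without losing the constant term.

The theorems do not cover Lai's case $\delta=0$, $\gamma=1$, where the risk is of order $(\log N)^2$, or priors with bounded support. The stage sizes were chosen for ease of proof and are not meant for moderate $N$.

## 2. Proofs

The letter $\kappa$ denotes a quantity that is $L^{o(1)}$ uniformly in the parameters under discussion. It may change from line to line. Powers of $\log L$ are bounded by $\kappa$, and so are tame functions on cubes of side $O(r)$. A probability is *negligible* if it is uniformly at most $\exp(-L^c)$ for some $c>0$. Note that $\exp\{-(r/2)^\alpha\}$ is smaller than every power of $1/L$. Put $\eta=1/100$ and $\varepsilon=L^{-1/20}$, and take $N$ large.

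**Two states of nature.** Fix $s<t$ and take expectations under $s$. For $x>0$, let $O_x$ be the overshoot when $S_n$ first reaches $[x,\infty)$. Let
$$V(x)=\inf_\tau E(\tau+e^{x-S_\tau}),$$
where the infimum is over possibly randomized stopping times $\tau\ge0$. We use three known facts.

- The infimum is attained by the first $n\ge0$ with $S_n\ge x+\log W$. This is due to Lorden (1977). It is also Theorem 1 of Keener (1985) when one experiment reveals the state.
- If $S_1$ is nonarithmetic, then $EO_x\to\rho$ and $Ee^{-O_x}\to W/I$ as $x\to\infty$ (Woodroofe, 1982, Chapters 2 and 3).
- $EO_x\le ES_1^2/I$ for all $x$ (Lorden, 1970).

The variable $S_1$ is nonarithmetic for almost every $(s,t)$. Indeed, $S_1=(s-t)(X-m)$ with $m=\{\psi(t)-\psi(s)\}/(t-s)$. If it is arithmetic, then $(x_0-m)/(x_1-x_0)$ is rational for two fixed support points $x_0\ne x_1$. Since $m$ is strictly increasing in $t$, this happens for only countably many $t$.

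**LEMMA 1.** *The functions $I/d^2$, $d^2/I$ and $ES_1^2/I$ are tame, and $W$ is regular.*

*Proof.* By (A), $v$ and $1/v$ are tame. The first assertions follow from $I=\int_s^t(t-x)v(x)\,dx$ and $ES_1^2=I^2+(t-s)^2v(s)$.

We have $-\log W=\sum e_n/n$, where $e_n=\int\min\{p_n(s),p_n(t)\}$. Bounding the minimum by the geometric mean gives $e_n\le e^{-nH}$, where
$$H=\tfrac12\{\psi(s)+\psi(t)\}-\psi\big(\tfrac{s+t}2\big).$$
Thus $W\ge1-e^{-H}$. Since $d^2/H$ is tame, so is $I/W$.

The Cauchy–Schwarz inequality gives $|\partial e_n/\partial s|\le\{nv(s)e_n\}^{1/2}$, and similarly for $t$. Since $\sum n^{-1/2}e^{-nH/2}\le CH^{-1/2}$, the function $d|\nabla\log W|$ is tame. Finally, $W\le I$ almost everywhere by the second fact above, and everywhere by continuity. ∎

Define
$$\omega=\varepsilon+\sup_{x\ge L^{1/5}/2}\Big\{|EO_x-\rho|+\Big|\frac IW Ee^{-O_x}-1\Big|\Big\}.$$
As a function of $(s,t)$, this is tame uniformly in $N$ and tends to zero almost everywhere.

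Put $d_j=\min(1,\Delta_j+\delta)$. By (B) and (C), $w_j/d_j^2$ times any tame function is integrable. This remains true with an extra factor $|\log(\Delta_j-\delta)|$. Hence the integrals in (1) and (2) are finite, and the region $|\theta|>r$ contributes $o(1)$ to them. By dominated convergence, errors of the form $\omega w_j/I$, times a tame function, also integrate to $o(1)$.

**One arm.** Fix $i\ne j$ and the coordinates $\theta_{-j}$ other than the $j$th. Put $t=\theta_i+\delta$, $h=h_{ij}(\theta)$ and $g(x)=(x-t)_+^\gamma u_i(\theta_{-j},x)$. For observations on arm $j$, define
$$\Lambda_n=\frac{\int g(x)p_n(x)\,dx}{\int_{-5r}^{5r}p_n(x)\,dx},\qquad Z_n=nI(z_n,t)+a\log n .$$
Stopping times may depend on auxiliary variables that are independent of these observations and have a law free of $\theta_j$. If $\tau$ is bounded and the event $A$ is determined at time $\tau$, then summing over the values of $\tau$ gives
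$$\int g(x)P_x(A)\,dx=\int_{-5r}^{5r}E_s(\Lambda_\tau;A)\,ds .\tag{3}$$

**LEMMA 2.** *Suppose $|\theta_{-j}|\le3r$, $-4r\le z_n<t$ and $n\min(1,t-z_n)^2\ge L^{2/5}$. Then*
$$\Lambda_n=hB(z_n,t)e^{-Z_n}\{1+O(\kappa L^{-1/5})\}.$$
*The same holds with $u_i$ and $h$ replaced by one. In that case only $|\theta_i|\le3r$ is required of $\theta_{-j}$.*

*Proof.* Put $m=n\{\mu(t)-\mu(z_n)\}$. Then $m\ge L^{2/5}/\kappa$ and $n/m^2\le\kappa L^{-2/5}$. For $x>0$,
$$p_n(t+x)/p_n(t)=\exp\big[-mx-n\{\psi(t+x)-\psi(t)-x\mu(t)\}\big].$$
The term in braces is nonnegative. For $x\le1$ it is at most $\kappa x^2$, and $u_i(\theta_{-j},t+x)=he^{O(\kappa x)}$. For $x>1$ we have $u_i\le C\le he^\kappa$. So the numerator of $\Lambda_n$ is
$$p_n(t)\,h\,\Gamma(\gamma+1)\,m^{-\gamma-1}\{1+O(\kappa L^{-2/5})\}.$$
The function $\log p_n$ is concave, with second derivative $-nv$ and third derivative $O(n\kappa)$ on $[-5r,5r]$. By Laplace's method the denominator is
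$$p_n(z_n)\{2\pi/(nv(z_n))\}^{1/2}\{1+O(\kappa n^{-1/2})\}.$$
Finally, $p_n(t)/p_n(z_n)=e^{-nI(z_n,t)}$. ∎

Through Lemma 3, suppose that $|\theta|\le3r$, $s=\theta_j<t$ and $d\ge L^{-K-1}$. Let $Y_n=\sum_{l\le n}\{X_l-\mu(s)\}$, so that $S_n=nI-(t-s)Y_n$. Let $G$ be the event
$$|Y_n-Y_l|\le L^\eta\sqrt{n-l}\quad\text{for all }0\le l<n\le M .$$
Its complement has negligible probability, because $E\exp(\pm Y_n/\sqrt n)\le e^\kappa$. On $G$, for $l<n\le M$,
$$|S_n-S_l-(n-l)I|\le\kappa L^\eta\sqrt{(n-l)I}.\tag{4}$$

If also $nd^2\ge\sqrt L/4$, then $z_n$ exists and
$$|z_n-s|\le\kappa L^\eta/\sqrt n\le L^{-1/5}d .\tag{5}$$
Since $Z_n=S_n+nI(z_n,s)+a\log n$, this and Lemma 2 give, for such $n$,
$$0\le Z_n-S_n\le L^{3\eta},\qquad \Lambda_n=hB(s,t)e^{-Z_n}\{1+O(L^{-1/6})\}.\tag{6}$$

For smaller $n$ we have $\log\Lambda_n\ge-\kappa\sqrt L$ on $G$. To see this, note that $p_n(x)/p_n(s)$ is at least $e^{-\kappa\sqrt L}$ on $[t,t+d]$ and at most $\exp(\kappa L^{2\eta})$ on $[-5r,5r]$, while $\int_t^{t+d}g\ge e^{-\kappa}$.

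Let $\sigma$ and $\sigma'$ be the first times that $S_n$ reaches $L-L^{1/5}$ and $L+L^{1/5}$. The preceding bounds show that on $G$,
$$N\Lambda_n\ge\exp(L^{1/5}/2)\quad\text{for }n<\sigma .\tag{7}$$
By (4), on $G$ we also have $\sigma'<M$ and
$$\sigma I=L+O(L^{1/2+2\eta}),\qquad(\sigma'-\sigma)I\le3L^{1/5},\qquad S_\sigma\le L-L^{1/5}+L^{2\eta}.$$

Put $n_0=L/I$ and
$$\zeta=\frac{Y_\sigma^2}{2n_0v(s)}+a\log n_0\ \ge0 .$$
On $G$, for $\sigma\le n\le\sigma'$, Taylor's formula gives
$$nI(z_n,s)=\frac{Y_n^2}{2nv(s)}+O(\kappa L^{3\eta-1/2}).$$
For these $n$, we have $n/n_0=1+O(L^{2\eta-1/2})$ and $|Y_n-Y_\sigma|/\sqrt{n_0}=O(L^{\eta-2/5})$. Therefore
$$|Z_n-S_n-\zeta|\le L^{-1/3}\quad\text{on }G,\text{ for }\sigma\le n\le\sigma'.\tag{8}$$
Wald's identities and the overshoot bound give $EY_\sigma^2=v(s)E\sigma$ and $IE\sigma=L+O(L^{1/5})$. Hence
$$E\zeta=\bar\zeta+O(L^{-1/2}),\qquad\bar\zeta=\tfrac12+a\log(L/I).\tag{9}$$

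We have $P(\sigma'>n)\le e^LEe^{-S_n/2}\le\exp(L-nd^2/\kappa)$. It follows that $\sigma'$, $S_{\sigma'}$ and $\zeta$ have second moments bounded by powers of $L$. Events of negligible probability can therefore be ignored in expectations of these variables.

**LEMMA 3.** (i) *Suppose $|\log c|\le\kappa$. For every stopping time $\tau\le M$,*
$$E\big[c\tau+(N-kM)\Lambda_\tau1\{\tau<M\}\big]\ge\frac cI\Big\{L+\log\frac{hBW}c-\bar\zeta+\rho+1-O(\omega)\Big\}.$$

(ii) *Let $G^*\subset G$ have a complement of negligible probability, and let $b=L+O(\kappa)$ be nonrandom. Suppose that on $G^*$, $\tau$ is the first $n\ge n_1$ with $Z_n\ge b+\varepsilon_n$. Here $n_1$ and $\varepsilon_n$ may be random, with $\sqrt L/4\le n_1d^2\le C\sqrt L$ and $|\varepsilon_n|\le\varepsilon$. Then*
$$E(\tau;G^*)=\frac{b-\bar\zeta+\rho+O(\omega)}I,\qquad E(N\Lambda_\tau;G^*)=\frac{hBWe^{L-b}}I\{1+O(\omega)\}.$$

*Proof.* (i) Put $y=L+\log(hB/c)$, and for $n\ge\sigma$ put $F_n=\exp(y-\varepsilon-\zeta-S_n)$. Let $\tau'=\tau$ if $\sigma\le\tau\le\sigma'$ and $F_\tau\le M$. Otherwise let $\tau'=\sigma'$. Then $\tau'\ge\sigma$ is a stopping time. We claim that on $G$,
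$$\tau+c^{-1}(N-kM)\Lambda_\tau1\{\tau<M\}\ge\tau'+F_{\tau'} .$$
In the first case this follows from (6) and (8). In the remaining cases, (6)–(8) show that the left side is at least $\sigma'+1$, while $F_{\sigma'}\le1$.

The right side never exceeds $\sigma'+M$, so its expectation off $G$ can be ignored. By the strong Markov property,
$$E(\tau'+F_{\tau'})\ge E\sigma+EV(\xi),\qquad \xi=y-\varepsilon-\zeta-S_\sigma .$$
Write $IV(x)=x+\varphi(x)$. Since $IE\sigma=ES_\sigma$, the last bound equals
$$\{y-\varepsilon-E\zeta+E\varphi(\xi)\}/I .$$
For $x'=x+\log W>0$, the optimal rule for $V$ gives
$$\varphi(x)=\log W+EO_{x'}+(I/W)Ee^{-O_{x'}} .$$
On $G$ we have $\xi+\log W\ge L^{1/5}/2$, so $\varphi(\xi)\ge\log W+\rho+1-\omega$. For every $x$, Jensen's inequality and Wald's identity give $\varphi(x)\ge1+\log I\ge-\kappa$. Now apply (9).

(ii) Let $T_\pm$ be the first $n\ge\sigma$ with $S_n+\zeta\ge b\pm2\varepsilon$. These are stopping times, and $T_\pm\le\sigma'$. By (6) and (8), on $G^*$,
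$$T_-\le\tau\le T_+,\qquad S_{T_-}-4\varepsilon\le S_\tau\le S_{T_+}.$$
For the lower bound on $S_\tau$, note that $\tau>T_-$ forces $S_{T_-}+\zeta<b+2\varepsilon$, whereas $S_\tau+\zeta\ge b-2\varepsilon$.

Condition on the past at time $\sigma$. Outside an event of negligible probability, each overshoot $S_{T_\pm}+\zeta-(b\pm2\varepsilon)$ then has the law of $O_x$ for some $x\ge L^{1/5}/2$. So Wald's identity gives $IET_\pm=b-E\zeta+\rho+O(\omega)$. Likewise
$$E\exp(b-\zeta-S_{T_\pm})=(W/I)\{1+O(\omega)\}.$$
Both formulas now follow from (6), (8) and (9). ∎

**The lower bound.** Take any procedure, and put $\tau_j=\min(N_j,M)$. Its weighted loss is
$$\sum_jw_j\tau_j+\sum_lw_l(N_l-M)_+ .$$
For each $j$, let $i$ be the best of the other arms, and let $A_j=\{\theta:\theta_j>\theta_i+\delta\}$. The sets $A_j$ are disjoint. If $\theta\in A_j$ and $\tau_j<M$, then by (B) the second sum is at least $(N-kM)w_i$. On $A_j$ we have $w_i=g(\theta_j)$.

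With $\theta_{-j}$ fixed, $\tau_j$ is a stopping time for arm $j$. The auxiliary variables are the full observation sequences of the other arms and any randomization. Applying (3) with $A=\{\tau_j<M\}$ shows that the risk is at least
$$\sum_j\int_{|\theta_j|\le5r}E_\theta\big[w_j\tau_j+(N-kM)\Lambda_{\tau_j}1\{\tau_j<M\}\big]\,d\theta .\tag{10}$$

In the $j$th term, keep only those $\theta$ with $|\theta|\le r$, $w_j\ge M^{-2}$ and $d_j\ge L^{-K-1}$. For these, $i$ is the best arm overall. Lemma 3(i), with $c=w_j$, bounds the integrand below by the integrand of (1), less $O(\omega w_j/I)$.

The omitted regions contribute $o(1)$ to (1):

- The region $|\theta|>r$ was treated after Lemma 1.
- The region $d_j<L^{-K-1}$ is empty if $\delta>0$. If $\delta=0$, it contributes $O(\kappa L^{1-(K+1)(\gamma-1)})$.
- The remaining region, where $w_j<M^{-2}$, contributes $O(\kappa L/M)$.

Thus $R_N$ is at least the right side of (1).

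**The risk of the procedure.** We show that the risk of $\mathcal P_N(U)$ is the right side of (1) plus (2). Taking $U=W$ then completes the proof of Theorem 1, and Theorem 2 follows.

*Step 1: the reserve rule.* By Chernoff's bound, a given interval misses the true parameter with probability at most $2e^{-3L}$. So with probability at least $1-2k/N^2$, none of them does.

On that event, suppose an arm $j$ with $w_j>0$ is chosen after $n\ge1$ observations. Its interval contains both $\theta_j$ and $\theta_j+x$, where $x=\min(1,\Delta_j)/2$. Comparing the likelihood at these points with that at their midpoint gives
$$n\{\psi(\theta_j)+\psi(\theta_j+x)-2\psi(\theta_j+x/2)\}\le6L .$$
Hence the expected number of reserve trials on arm $j$ is at most $L/d_j^2$ times a tame function.

*Step 2: the first two stages.* Give each arm three independent sequences of observations: a primary one for stages 1 and 3, one for stage 2, and one for the reserve rule.

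For $|\theta|\le3r$, let $G^*$ be the event that every primary sequence satisfies the inequalities defining $G$, and every stage 2 sequence gives an estimate within $M^{-2}$ of the truth. The latter requirement fails with probability at most $2k\exp(-M/\kappa)=o(1/N)$. So the complement of $G^*$ has negligible probability.

On $G^*$, the estimation errors in round $n$ are $o(L^{1/4}/\sqrt n)$. Hence the best arm is never retired, and if stage 1 is completed, every survivor has $w_j=0$. The stage 1 sample sizes $n_j$ satisfy $n_jd_j^2\le C\sqrt L$. For a retired arm, $n_jd_j^2\ge\sqrt L/4$, and so $d_j\ge L^{-K-1/4}/2$.

If stage 3 is reached on $G^*$, then by (5), for each retired $j$,
$$|\tilde\theta-\theta|\le L^{-1/5},\qquad|\tilde\theta_j-\theta_j|,\ |\tilde\theta_i-\theta_i|,\ |\max_l\tilde\theta_l-\theta^*|\le L^{-1/5}d_j .\tag{11}$$
For the last bound when $\delta=0$, note that every retired arm $l$ has $\tilde\theta_l\le\theta^*$. Also $|\hat t-\theta^*-\delta|\le M^{-2}$ and $\theta_i\ge\theta^*-2M^{-2}$. Changing $t$ by $O(M^{-2})$ changes $Z_n$ by $O(\kappa/M)$ for $n\le M$.

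Stages 1–3 use $O(M^5)$ trials. Let $N_j'$ count the trials on arm $j$ outside stage 4, including reserve trials. By Step 1 and (C), the risk from these trials is
$$\sum_j\int_{|\theta|\le r}w_jE_\theta(N_j';G^*)\,d\theta+o(1).\tag{12}$$

*Step 3: the loss in stage 4.* Let $D_i$ be the event that stage 4 is reached with arm $i$. This stage has $N-O(M^5)$ trials, so its risk is
$$\{1+o(1)\}\,N\sum_i\int w_iP_\theta(D_i)\,d\theta .$$
We have
$$w_i\le\sum_{j\ne i}(\theta_j-\theta_i-\delta)_+^\gamma u_i .\tag{13}$$

Consider the term $(i,j)$, for which $\theta_j>\theta_i+\delta$. Let $D_{ij}$ be the part of $D_i$ on which $j$ was retired and $|\hat t-\theta_i-\delta|\le M^{-2}$. The rest of $D_i$ has probability $o(1/N)$, uniformly in $\theta$. Indeed, either the stage 2 estimate of $\theta_i$ is inaccurate and lies in $[-2r,2r]$, or it is accurate, $\delta>0$, and arm $j$ lost to arm $i$ in stage 2. Chernoff's bound applies in both cases, and stochastic monotonicity extends it to parameters outside $[-3r,3r]$.

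Let $\tau_j$ now be the size of the primary sample on arm $j$. The event $D_{ij}$ involves no other observations on that arm. So (3) converts the term $(i,j)$, up to $o(1)$, into
$$\int_{|\theta_j|\le5r}E_\theta(N\Lambda_{\tau_j};D_{ij})\,d\theta .$$

On $D_{ij}$ the plan was not abandoned, so $b_{ij}(\tilde\theta)=L+O(\kappa)$. The stopping condition then gives $\tau_jI(z_{\tau_j},\hat t)\ge L/2$, and in particular $\hat t-z_{\tau_j}\ge M^{-1/2}$. The last assertion of Lemma 2 and the bound in (C) therefore give
$$N\Lambda_{\tau_j}\le\exp(\kappa-|\theta_{-j}|^\alpha)\quad\text{on }D_{ij}.$$
For $|\theta|>3r$, the event $D_{ij}$ has negligible probability, since the estimates in round $\lceil\sqrt L\rceil$ must lie in $[-2r,2r]$. We may thus restrict to $|\theta|\le3r$ and to $G^*$, with error $o(1)$.

On $D_{ij}\cap G^*$, the stopping condition, (6) and (11) give the sharper bound
$$N\Lambda_{\tau_j}\le\kappa\{w_j(\tilde\theta)+M^{-2}\}/d_j^2 .\tag{14}$$
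Here $d_j^{-2}\le M$, so the region $r<|\theta|\le3r$ also contributes $o(1)$. We are left with
$$\sum_{i\ne j}\int_{|\theta|\le r}E_\theta(N\Lambda_{\tau_j};D_{ij}\cap G^*)\,d\theta .\tag{15}$$

*Step 4: exceptional parameters.* Put $\lambda=L^{-1/10}$ if $\delta>0$, and $\lambda=L^{-K}$ if $\delta=0$. Call $\theta$ with $|\theta|\le r$ *exceptional* if a difference of two of its coordinates is within $\lambda$ of $0$ or of $\delta$. These points have Lebesgue measure at most $\kappa\lambda$.

Suppose $\delta=0$. The integral of $d_j^{\gamma-2}(1+|\log d_j|)$ over the exceptional points with $\Delta_j>0$ is at most
$$\kappa(\lambda+\lambda^{\gamma-1})\le\kappa L^{-2}.$$
On $G^*$, stage 3 on arm $j$ ends by time $\sigma'\le\kappa L/d_j^2$. With Steps 1 and 2 this gives $E_\theta(N_j';G^*)\le\kappa L/d_j^2$. Using also (14), we see that exceptional points contribute $o(1)$ to each of (1), (2), (12) and (15).

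Suppose $\delta>0$. Exceptional points contribute $o(1)$ to (2), and by (14) also to (15). On $G^*$ the plan is not abandoned. If $w_j>0$, then arm $j$ is retired, and by (6), $\tau_j$ lies between the first passage times of $S_n$ over $L-L^{4\eta}$ and $L+L^{4\eta}$. So the integrands of (1) and (12) both equal $w_jL/I+O(\kappa L^{4\eta})$. Their integrals over the exceptional set differ by $O(\kappa L^{4\eta-1/10})=o(1)$.

*Step 5: the remaining parameters.* Let $|\theta|\le r$ be nonexceptional. On $G^*$ the plan is not abandoned, and the arm $i$ selected in stage 2 is the best arm.

If $w_j(\theta)=0$ and $j$ is retired, then $w_j(\tilde\theta)=0$ by (11). By (14), these terms contribute $o(1)$ to (15).

If $w_j(\theta)>0$, then $j$ is retired. By (11), (C) and the regularity of $U$,
$$|b_{ij}(\tilde\theta)-b_{ij}(\theta)|\le\kappa L^{-1/10}.$$
So Lemma 3(ii) applies with $b=b_{ij}(\theta)$. Writing $c=w_j+M^{-2}$, the integrands of (12) and (15) add up to
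$$\frac{w_j}I\Big\{L+\log\frac{h_{ij}BU}c-\bar\zeta+\rho+O(\omega)\Big\}+\frac cI\,\frac WU\{1+O(\omega)\}.$$
Since $w_j\log(c/w_j)\le M^{-2}$, replacing $c$ by $w_j$ changes this by $O(\kappa/M)$. By (9), the result is the sum of the integrands of (1) and (2), with an error whose integral is $o(1)$.

It remains to check that the inequality (13) lost nothing in the limit. Restrict its term $(i,j)$ to those $\theta_{-j}$ in which $\theta_i$ is the largest coordinate. The restricted terms have disjoint supports and equal $w_i$ there, so their sum is a lower bound for $w_i$. They include all the contributions to (15) just evaluated. The upper and lower bounds for the stage 4 risk therefore have the same limit. This proves Theorems 1 and 2. ∎

Now let the trials continue indefinitely, with the loss on trial $n$ multiplied by $\beta^{n-1}$, and put $N=1/(1-\beta)$.

The evaluation of $\mathcal P_N(U)$ carries over. Trials in stages 1–3 have weight $1-O(M^5/N)$, and stage 4 has total weight $N-O(M^5)$. For the reserve rule, apply the argument of Step 1 to its first $N^2$ trials. The failure probability is $O(1/N)$, and the later trials have total weight $o(1)$.

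For the lower bound, regard the problem as undiscounted with an independent horizon $Q$, where $P(Q\ge n)=\beta^{n-1}$. Let $N_j$ count the uses of arm $j$ through time $Q$. Let $m_j\le\infty$ be the time of the $M$th use of arm $j$ when the procedure is run forever. Then
$$\sum_{l\ne j}(N_l-M)_+\ge\{\min(Q,m_j)-kM\}_+ .$$
The right side has expectation
$$NP(kM<Q\le m_j)\ge NP(Q>kM,\ N_j<M).$$
Condition on $Q>kM$ and include $Q$ among the auxiliary variables. The risk is then at least $\beta^{kM}=1-O(M/N)$ times an expression of the form (10), and the rest of the argument applies. We have proved the following.

**COROLLARY 1.** *Under (A)–(C), Theorems 1 and 2 hold for the discounted problem as $\beta\uparrow1$, with $N=1/(1-\beta)$. In particular, the minimal risks for horizon $N$ and for discount factor $1-1/N$ differ by $o(1)$.*
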